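\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}\allowdisplaybreaks
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomization Helps Slow Mobile Servers in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-Mobile Server Problem, $k$ servers answer requests in $\mathbb{R}^d$ and pay for moving and for their distance to each request. Consecutive requests are at most $m_c$ apart. An offline server moves at most $m_s$ per step, and an online server at most $(1+\delta)m_s$. We ask whether random bits can make up for a small speed advantage $\delta$, and we show that they can.

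Fix $d\geq2$, $k\geq2$ and $m_c\geq2m_s$, and let all servers and the requests start at a common point. As $\delta\to0$, the best deterministic competitive ratio is $\delta^{-2}$ up to a polylogarithmic factor. In contrast, we give a randomized algorithm which is $\Oh(\delta^{-1.99})$-competitive against an oblivious adversary. The previous upper bound was $\Oh(\delta^{-4})$. In the randomized algorithm, one server bets on the next turn of the requests by making sideways detours of heavy-tailed length. A second server limits the damage when a bet is lost.
\end{abstract}

\section{Introduction}

Suppose that a moving client accesses a resource of which there are $k$ copies. The copies can be relocated, but only by a limited distance per time step. A client who is faster than the copies can get away from all of them, and every access is expensive until one of them has caught up. Feldkord, Knollmann, Malatyali and Meyer auf der Heide~\cite{FKMM} model this situation as the $k$-Mobile Server Problem. They obtain a competitive ratio independent of the input length under two assumptions: the client moves at most $m_c$ per step, and the online servers are faster than the offline servers by a factor of $1+\delta$.

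Their ratio grows like $\delta^{-4}$ as the speed advantage vanishes. We ask whether \emph{randomization can replace a part of this advantage}, that is, whether the best exponent of $1/\delta$ is smaller for randomized algorithms than for deterministic ones.

For one server it is not. The speed limit and both kinds of costs are convex, so a randomized server can be replaced by its expected position. With two servers, a request pays the minimum of two distances, and the argument breaks down. We show that this changes the exponent, already for two servers in the plane.

\subsection{Related Work}

The costs are those of the Page Migration Problem~\cite{BS}. Feldkord and Meyer auf der Heide~\cite{FM} added the speed limit. For one server and unrestricted requests they proved a lower bound of $\Omega(1/\delta)$, a matching upper bound on the line, and an upper bound of $\Oh(\delta^{-3/2})$ in higher dimensions.

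For $k$ servers and $\rho:=m_c/m_s\geq1+\delta$, the best published bound we know of is
$\Oh(k^2\rho/\delta^4+k^2\rho\,c(\K)/\delta^3)$, from~\cite{FKMM}. Here $c(\K)$ is the competitive ratio of a simulated algorithm $\K$ for $k$-Page Migration, which is the same problem without speed limits. The lower bounds in~\cite{FKMM} for this setting are $\Omega(k)$ for deterministic and $\Omega(\rho)$ for randomized algorithms. They do not depend on $\delta$. That paper asks whether randomization improves the dependence on $k$, whereas our question concerns fixed $k$. We take three ideas from it: simulating $\K$, projecting the pages of $\K$ to a neighborhood of the request, and letting the request run quickly from one offline server to another in a lower bound.

Bartal, Charikar and Indyk~\cite{BCI} reduce $k$-Page Migration to the $k$-Server Problem and obtain $c(\K)=\Oh(k^2)$ deterministically and $c(\K)=\Oh(k)$ with randomization. Recent work includes a proof of the $k$-Server Conjecture~\cite{CKZ}, an announced randomized $\Oh(\log^2k)$ bound~\cite{OAI}, and a reduction for more general serving costs~\cite{CHM}. These results have no speed limit and can affect our bounds only through $c(\K)$. In the Time-Optimal $k$-Server Problem~\cite{FKSW}, travel time is the objective, and there is no limit per step.

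Geometrically, the closest work is by Rote~\cite{Rote}; see also~\cite{KS}. He shows that an evader in the Euclidean plane can get arbitrarily far from one equally fast pursuer who sees its position only up to a constant error. Our lower bound uses the same effect of small zigzags, but it has to defeat $k$ faster pursuers who may guess different turns. Heavy-tailed random steps are known to help the evader in the Hunter and Rabbit game~\cite{ARSSV}. We use them for a pursuer. The computation behind this is a truncated form of a classical fact: for a symmetric $\alpha$-stable process on the line and $0<\gamma<\alpha-1$, the function $|x|^\gamma$ is superharmonic away from $0$. We prove the form we need.

\subsection{Our Results \& Outline of the Paper}

We determine the deterministic exponent of $1/\delta$ for every fixed $k\geq2$, $d\geq2$ and $\rho\geq2$, and we show that randomization lowers it. Table~\ref{tab} lists the bounds. Neither of our upper bounds depends on the weight $D$ of the movement costs. The separation is asymptotic in $\delta$: our constants are large, and we do not claim that the exponent $1.99$ is optimal.

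\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|r|c|c|}
\hline
 & Lower bound & Upper bound\\
\hline
Deterministic, \cite{FKMM} & $\Omega(k+\rho)$ & $\Oh(k^4\rho/\delta^4)$\\
\hline
Deterministic, this paper & $\Omega(\rho/(\delta^2\,\Gamma^{12k}))$ & $\Oh(k\rho/\delta^2+k^3\rho/\delta)$\\
\hline
Randomized, this paper & -- & $\Oh_d(k\rho/\delta^{1.99}+k^2\rho/\delta)$\\
\hline
\end{tabular}
\caption{Bounds for $k,d,\rho\geq2$ and general $D$, with $\K$ from~\cite{BCI}. Here $\Gamma=1400\ln(e/\delta)$, and our lower bound requires $\delta\leq\Gamma^{-8k}$. The last row is against an oblivious adversary.}
\label{tab}
\end{table}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:det} presents the deterministic algorithm. In Section~\ref{sec:rand} we obtain our main result by changing the behavior of one of its servers. Proofs which are not given in these sections are in the appendix.

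\section{Model \& Notation}\label{sec:model}

We scale distances so that $m_s=1$ and $m_c=\rho$, and we assume $\rho\geq1$, $D\geq1$ and $0<\delta<1$. All servers start at a point $r_0\in\mathbb{R}^d$. In step $t=1,\ldots,n$, a request $r_t$ with $|r_t-r_{t-1}|\leq\rho$ is revealed, where $|\cdot|$ is the Euclidean norm. The online algorithm moves each server by at most $1+\delta$ and pays $D$ times the total distance moved. It then pays the distance from $r_t$ to its nearest server. The offline optimum has the same costs, but each of its servers moves by at most $1$ per step.

The total costs are $C_{Alg}$ and $C_{Opt}$. An algorithm is $c$-competitive if $\E[C_{Alg}]\leq c\cdot C_{Opt}+c'$ for every fixed request sequence, with $c'$ independent of the sequence. In particular, the adversary is oblivious.

Throughout, $\K$ is a $c(\K)$-competitive algorithm for $k$-Page Migration whose pages start at $r_0$. Its costs are $C_\K$. Removing the speed limit can only lower the optimum, so $\E[C_\K]\leq c(\K)C_{Opt}$ up to an additive constant. We write $x_+=\max\{x,0\}$. Constants in $\Oh_d(\cdot)$ depend only on $d$, and those in $\Oh(\cdot)$ and $\Omega(\cdot)$ are absolute.

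\section{A Lower Bound for Deterministic Algorithms}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $k,d,\rho\geq2$ and $\Gamma=1400\ln(e/\delta)$. If $\delta\leq\Gamma^{-8k}$, then every deterministic online algorithm has a competitive ratio of $\Omega(\rho/(\delta^2\,\Gamma^{12k}))$.
\end{theorem}

The requests stay in a plane. Let $\tau$ be a large even integer, and put
\[
J=\lceil1/\delta\rceil,\qquad \alpha=6\sqrt\delta,\qquad g=2\delta\tau,\qquad m=\lceil g/(\rho-1)\rceil .
\]
The request rests at $r_0$ for $\tau$ steps and then runs through \emph{legs} $0,\ldots,J$ of $\tau$ steps each. In leg $i$ it moves along a unit vector $u_i$ at speed $1$, except for a \emph{sprint} at speed $1+g/m\leq\rho$ in steps $\tau/2+1,\ldots,\tau/2+m$. A leg therefore has length $(1+2\delta)\tau$, which is more than an online server can cover. Two offline servers can still keep up, by taking turns in cutting the corners.

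\begin{lemma}\label{le:relay}
If the angle between any two consecutive directions lies in $[\alpha,1]$, then $C_{Opt}=\Oh(J(D\tau+\delta^2\tau^2/\rho))$.
\end{lemma}

The difficulty is that online servers can run to the left and to the right of the request, so that every turn helps one of them. The adversary therefore ranks the servers. It usually turns by $\pm\alpha$. When some servers are far to the side, it turns sharply away from the one of highest rank.

\begin{lemma}\label{le:adversary}
Under the assumptions of Theorem~\ref{th:lower}, let $\mu=\Gamma^{-6k}$. For every deterministic algorithm there are directions as in Lemma~\ref{le:relay} such that at least $J/2$ legs end with all online servers at distance at least $\mu\tau$ from the request.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In the last $\lfloor\mu\tau/6\rfloor$ steps of such a leg, the request has speed $1$ and the servers have speed at most $2$. Each of these steps costs at least $\mu\tau/2$, so $C_{Alg}=\Omega(J\mu^2\tau^2)$. Compare this with Lemma~\ref{le:relay} and let $\tau\to\infty$.
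\end{proof}

\section{A Deterministic Algorithm}\label{sec:det}

\subsection{The Scale of the Input}

We first measure, in an online fashion, by how much the request has recently outrun a server of speed $1$. Let $R=6kD\rho$.

\begin{lemma}\label{le:offline}
For $s<t$, let $C(s,t)$ be the costs of an optimal solution in steps $s+1,\ldots,t$.
\begin{enumerate}
\item[(a)] $(|r_t-r_s|-(t-s)-R)_+^2\leq8k\rho\,C(s,t)$.
\item[(b)] If $|r_t-r_s|\geq R$, then $D|r_t-r_s|\leq2C(s,t)$.
\end{enumerate}
\end{lemma}

In analogy with the $2$-variation of a path, define $Q_0=0$ and
\[
Q_t=\max_{s<t}\big\{Q_s+(|r_t-r_s|-(t-s)-R)_+^2\big\}.
\]
This sequence is nondecreasing. Its last term $Q:=Q_n$ is a sum over disjoint time intervals, so
\begin{equation}\label{eq:Q}
Q\leq8k\rho\,C_{Opt}\qquad\text{and}\qquad|r_t-r_s|\leq(t-s)+R+\sqrt{Q_t-Q_s}\quad(s\leq t).
\end{equation}
Let $\lambda=\delta/C_0$, where $C_0\geq30$ is an absolute constant chosen in the proof of Lemma~\ref{le:guide}. Define $S_t\geq0$ by $S_0=0$ and
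\[
S_t^2=(S_{t-1}-\lambda)_+^2+(Q_t-Q_{t-1})/\delta .
\]
Thus $S_t$ decreases by at most $\lambda$ per step.

\begin{lemma}\label{le:scale}
We have $\sum_t(S_t-\lambda)_+\leq Q/(2\lambda\delta)$. Moreover, for $s\leq t$,
\begin{align}
S_s^2+(Q_t-Q_s)/\delta&\leq(S_t+\lambda(t-s))^2,\label{eq:S1}\\
(Q_t-Q_s)/\delta&\leq S_t^2+2\lambda\textstyle\sum_{i=s}^{t-1}S_i.\label{eq:S2}
\end{align}
\end{lemma}

\subsection{Waypoint Pursuit}

The algorithm \emph{Waypoint Pursuit (WP)} maintains an \emph{anchor}, initially $r_0$. The anchor jumps to $r_t$ whenever it is more than $R$ away from $r_t$. After simulating step $t$ of $\K$, the algorithm projects the $i$-th page onto the ball of radius $R$ around the anchor. The result is the \emph{target} $q_i^{(t)}$ of server $a_i$.

Each server moves in \emph{trips}. If it has no waypoint in step $t$, it takes $q_i^{(t)}$ as its waypoint. In this and the following steps it moves towards the waypoint at speed $1+\delta/4$, ignoring all changes of its target. When it arrives, it stops for the rest of the step and drops the waypoint.

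The ball contains $r_t$. Hence each target is within $2R$ of $r_t$, and it is no farther from $r_t$ than its page. By Lemma~\ref{le:offline}(b), the anchor moves at most $2C_{Opt}/D$ in total. Projection onto a fixed ball is nonexpansive, so a target moves at most as far as its page plus twice as far as the anchor. The total distance $W$ moved by all targets therefore satisfies
\begin{equation}\label{eq:W}
DW\leq C_\K+4k\,C_{Opt}.
\end{equation}
The lengths of all trips sum to at most $W$. Call a step \emph{busy} if some server ends it away from its target. A trip of length $\ell\leq1+\delta/4$ causes no busy step, and a longer trip takes at most $2\ell$ steps. So there are at most $2W$ busy steps.

\begin{lemma}\label{le:lag}
For all $i$ and $t$, we have $|a_i^{(t)}-q_i^{(t)}|\leq180R/\delta+9S_t$.
\end{lemma}

\begin{theorem}\label{th:det}
In every dimension, WP is $\Oh(k\rho/\delta^2+k\rho(k+c(\K))/\delta)$-competitive. It is deterministic if $\K$ is.
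\end{theorem}

\begin{proof}
The movement costs are at most $DW$. The serving costs exceed those of $\K$ only in busy steps, and there by at most the bound of Lemma~\ref{le:lag}. Lemma~\ref{le:scale} gives $C_{Alg}=\Oh(C_\K+RW/\delta+Q/\delta^2)$. Now apply \eqref{eq:Q} and \eqref{eq:W}.
\end{proof}

\section{A Randomized Algorithm}\label{sec:rand}

Let $k,d\geq2$. The algorithm \emph{Randomized Pursuit (RP)} simulates WP, whose positions we still denote by $a_i^{(t)}$. Servers $2,\ldots,k$ move exactly as in WP. The first server becomes a \emph{scout}.

The idea is as follows. Suppose the scout runs behind the request at almost full speed. A sideways displacement $Y$, spread over a distance $T$, loses only about $Y^2/T$. If the request turns by an angle $\Delta$ before the scout returns, the scout gains or loses about $Y\Delta$, depending on the side it chose. With a random side this is a fair bet, which does not lower the expected distance. However, the second server caps the serving costs, so we only have to control a concave function of the distance. We will use its cube root.

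Let $\eps$ be the smallest integer power of $2$ with $\eps^{84}\geq\delta$. We assume that $\eps$ is below a sufficiently small constant depending only on $d$. Otherwise RP just runs WP, and Theorem~\ref{th:rand} below follows from Theorem~\ref{th:det}. Put
\[
P=\eps^{-4},\quad N=\eps^{-8},\quad M=\eps^{-9},\quad H=\eps^{-19},\quad T=\eps^{-66},\quad \varphi=\eps^{9},\quad \eta=\delta N/4 .
\]

\subsection{Epochs and Blocks}

Let $\sigma_0$ be the smallest power of $2$ which is at least $R/\delta$. A \emph{scale} is a power of $2$ which is at least $\sigma_0$. We divide the times $0,\ldots,n$ into consecutive \emph{epochs}. Suppose an epoch starts at time $s$.
\begin{itemize}
\item If $S_s<\sigma_0$, the epoch is \emph{idle}. It has scale $\sigma_0$ and lasts while $S_t<2\sigma_0$.
\item Otherwise it is \emph{active}. It has the scale $\sigma$ with $\sigma\leq S_s<2\sigma$ and lasts while $\sigma/2\leq S_t<4\sigma$.
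\end{itemize}
A step is active or idle according to its epoch, and $\sigma(t)$ is the scale of that epoch. By Lemma~\ref{le:lag},
\begin{equation}\label{eq:safe}
|a_i^{(t)}-r_t|=\Oh(\sigma(t))\qquad\text{for all $i$ and $t$.}
\end{equation}

\begin{lemma}\label{le:epochs}
\begin{enumerate}
\item[(a)] The squared scales of all epochs but the first sum to $\Oh(Q/\delta)$.
\item[(b)] The scales of the epochs meeting $[s,t]$ sum to $\Oh(S_t+\sigma_0+\lambda(t-s))$, with a constant independent of $C_0$. At most $1+\lambda(t-s)/\sigma_0$ of these epochs are idle.
\item[(c)] $\sum_{t\text{ active}}\sigma(t)=\Oh(Q/\delta^2)$.
\end{enumerate}
\end{lemma}

Consider an active epoch of scale $\sigma$ which starts at time $s$. Let $L=L_\sigma=\eps^7\sigma$, which is a positive integer. The times $s,s+L,s+2L,\ldots$ in the epoch are its \emph{checkpoints}. Two consecutive checkpoints $t-L$ and $t$ delimit a \emph{block}, for which we define
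\[
w=\frac{r_t-r_{t-L}}{L},\qquad \bar w=\frac{w}{\max\{1+\eta,|w|\}},\qquad \nu=\frac{Q_t-Q_{t-L}}{2\eta L^2}.
\]

\begin{lemma}\label{le:blocks}
Within an active epoch of scale $\sigma$, the following hold.
\begin{enumerate}
\item[(a)] If $0\leq t-s\leq NL$, then $|r_t-r_s|\leq(t-s)+\eps^{10}L$.
\item[(b)] Any $l$ consecutive blocks satisfy $|\sum w|\leq l+\eta+\sum\nu$ and $L\sum\nu\leq32\eps\sigma+16\eps\lambda lL$.
\end{enumerate}
\end{lemma}

\subsection{Accounts}

For each scale we keep an \emph{account}. This is a pair of vectors $y,z\in\mathbb{R}^d$, initially zero, which records in units of $L$ how far the scout has fallen behind at this scale. The vector $y$ depends only on the requests, and $z$ carries the bets. The account is updated at the end of each block of its scale. The updates are grouped into \emph{rounds}. A round which is interrupted by the end of an epoch continues in the next active epoch of the same scale.

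For orthogonal vectors $a$ and $b$, let $a\wedge b$ be the linear map $h\mapsto\ip bh a-\ip ah b$. It is skew-symmetric and has norm $|a||b|$.

\paragraph{Start of a Round}
We are given a decomposition $y=p+\zeta$ with $|p|<P$ and $|\zeta|\leq1/(2N)$; initially $p=\zeta=0$. Write $z=xu$ with $x\geq0$ and $|u|=1$. Draw $u'$ uniformly from an orthonormal basis of $u^\perp$. If $x>H$, put $\xi=0$. Otherwise draw $\xi$ independently, with density $\beta|\xi|^{-5/2}$ on $1\leq|\xi|\leq M$ and all remaining probability at $0$. Here $\beta\leq1/4$ is a small positive absolute constant. Let $A=x\xi\,(u'\wedge u)$.

\paragraph{Stage 1: Stepping Aside}
This stage has $T$ blocks. Each of them adds
\[
\tfrac1T\,\varphi\bar w\ \text{ to } y\qquad\text{and}\qquad\tfrac1T\big(A\bar w+\tfrac x4(\bar w-u)\big)\ \text{ to } z.
\]
Let $v_1$ be the average of $\bar w$ over the stage, and let $v$ be a unit vector with $v_1=|v_1|v$.

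\paragraph{Stage 2: Waiting for a Turn}
Let $w_1,w_2,\ldots$ be the vectors $w$ of the following blocks, and put $w_j=v$ for $j\leq0$. Block $j$ adds
\[
w_j-\tfrac1N(w_j+w_{j-1}+\cdots+w_{j-N+1})
\]
to $y$. The stage ends as soon as the sum $e$ of these additions satisfies $|e|\geq1$. If the epoch ends first, the additions are undone, and this stage starts afresh when the round continues. At the end of the stage, write $\zeta+e=-\gamma v+f$ with $f\perp v$.

\paragraph{Stage 3: Returning}
This stage has $T$ blocks. Each of them adds
\[
\tfrac1T\big((\gamma-\varphi)\bar w-(f\wedge v)\bar w\big)\ \text{ to } y\qquad\text{and}\qquad\tfrac1T\big(-A\bar w+\tfrac x4(\bar w-u)\big)\ \text{ to } z.
\]
Let $v_2$ be the average of $\bar w$ over the stage. The \emph{turn} of the round is $\Delta=|v_1-v|+|v_2-v|\leq3$.

\paragraph{End of a Round}
Let $\zeta'=y-p$. If $|\zeta'|\leq1/(2N)$, put $\zeta=\zeta'$. Otherwise add $\zeta'$ to $p$ and put $\zeta=0$. If now $|p|\geq P$, perform a \emph{transfer}: subtract $p$ from $y$, add it to $z$, and put $p=0$. The next round starts immediately.

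\paragraph{Shrinking}
The \emph{weight} of the account is $\omega_\sigma=2Lx(1+|\xi|)$, with $x$ and $\xi$ from the current round. The update rules give $L|z|\leq\omega_\sigma$ at all times. To \emph{shrink} an account means to multiply $z$, $x$ and $A$ by a common factor in $[0,1]$. An account of positive weight is \emph{stale} in step $t$ if $t$ is idle or if its scale exceeds $\sigma(t)$. A step which begins with a stale account is \emph{blocked}. In a blocked step we shrink the stale account of largest scale so that its weight drops by $\delta/4$, or to zero if it is smaller than that.

\medskip

The epochs, the vectors $y$, the turns, and the times of all stages and transfers are determined by the requests alone. This is where we use that the adversary is oblivious.

Stages 1 and 3 need a small loss $\varphi$ each in order to respect the speed limit. The next lemma shows that Stage 2 pays for both, and that a lasting loss occurs only together with a turn.

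\begin{lemma}\label{le:round}
In every round, $2\varphi\leq\gamma\leq5$, $|f|\leq5$ and $|\zeta'|\leq10\Delta$. At all times $|y|\leq2P$, and every transferred vector has norm at most $2P$.
\end{lemma}

A turn is in turn what the bet profits from.

\begin{lemma}\label{le:bet}
There is a constant $c>0$, depending only on $d$, with the following property. Condition on the history up to the start of a round, before $u'$ and $\xi$ are drawn, and let $x=|z|$ at that time. Let $z'$ be the value of $z$ after Stage 3.
\begin{enumerate}
\item[(a)] If $x>H$, then $|z'|\leq x\exp(-c\Delta^2)$.
\item[(b)] In all cases, $\E|z'|^{1/3}\leq x^{1/3}\exp(-c\Delta^2)$.
\item[(c)] If $x\leq H$ and $\Delta\geq1/(20N)$, then $\E|z'|^{1/3}\leq x^{1/3}\exp(-c\Delta^{3/2})$.
\end{enumerate}
\end{lemma}

The rate $\Delta^2$ is what cutting a corner yields. The better rate $\Delta^{3/2}$ is due to the heavy tail of $\xi$, and it keeps every account far below its scale with high probability.

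\begin{proposition}\label{prop:account}
Every account always satisfies $x\leq4MH$ and $\omega_\sigma\leq8\eps^{-21}\sigma$. At every fixed time, $\E\min\{\sigma,\omega_\sigma\}=\Oh_d(\eps\sigma)$.
\end{proposition}

\subsection{The Scout}

Let $Z_t=\sum_\sigma L_\sigma z_\sigma$, summed over all accounts at the end of step $t$. The \emph{guide} is the point
\[
G_t=\begin{cases}a_1^{(t)}-Z_t&\text{if $t$ is idle,}\\ r_{t'}-L_{\sigma(t)}\,y_{\sigma(t)}-Z_t&\text{if $t$ is active and $t'\leq t$ is the latest checkpoint.}\end{cases}
\]
In step $t$, the scout moves towards $G_t$ by $1+\delta$, or onto $G_t$ if it is closer than that. This completes the description of RP. It is an online algorithm, and it obeys the speed limit by construction. The guide itself may jump, but it is slow enough on average.

\begin{lemma}\label{le:guide}
At the end of step $t$, the scout is within $\Oh(\eps S_t+\sigma_0)$ of $G_t$. If $t$ is active, it is within $|Z_t|+\Oh(\eps\sigma(t)+\sigma_0)$ of $r_t$.
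\end{lemma}

Proposition~\ref{prop:account} bounds the contribution of each scale to $Z_t$. Shrinking removes what is left over from earlier, larger scales.

\begin{lemma}\label{le:sum}
$\displaystyle\E\sum_{t\text{ active}}\min\{\sigma(t),|Z_t|\}=\Oh_d\big(\eps\log(1/\eps)\cdot Q/\delta^2\big)$.
\end{lemma}

\begin{theorem}\label{th:rand}
For $k,d\geq2$, the algorithm RP is $\Oh_d(k\rho/\delta^{1.99}+k\rho(k+c(\K))/\delta)$-competitive in $\mathbb{R}^d$ against an oblivious adversary.
\end{theorem}

\begin{proof}
Call step $t$ \emph{detached} if the scout does not end it at $a_1^{(t)}$. We first count these steps with Lemma~\ref{le:epochs}.

There are $\Oh(Q/(\delta^2\sigma_0))$ active steps. A weight $\omega_\sigma$ grows only in active epochs of scale $\sigma$. By Proposition~\ref{prop:account}, each such epoch accounts for $\Oh(\eps^{-21}\sigma/\delta)$ blocked steps. Within an idle epoch the guide moves by at most $1+\delta/2$ per step. By Lemma~\ref{le:guide}, the scout therefore reaches it after $\Oh(\sigma_0/\delta)$ steps and stays on it for the rest of the epoch. From then on, only blocked steps of the epoch are detached. The first epoch has no detached step. Using $\sigma\leq\sigma^2/\sigma_0$, we get $\Oh(\eps^{-21}Q/(\delta^2\sigma_0))$ detached steps in total.

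Charge $3R$ to each detached step. Since $R\leq\delta\sigma_0$, the charges sum to $\Oh(\eps^{-21}Q/\delta)=\Oh(\eps Q/\delta^2)$. A charge covers the movement of the scout in that step and the next, which costs at most $4D\leq R$. If the step is not busy, it also covers the serving costs, because $a_2$ is within $2R$ of the request. All other movement costs at most $DW$. The steps which are neither busy nor detached have serving costs of at most $C_\K$ in total.

It remains to serve the at most $2W$ busy steps. An idle one costs $\Oh(\sigma_0)$ by \eqref{eq:safe}. In an active one we use the closer of $a_2$ and the scout. By \eqref{eq:safe} and Lemma~\ref{le:guide}, this costs
\[
\Oh\big(\sigma_0+\eps\sigma(t)+\min\{\sigma(t),|Z_t|\}\big).
\]
With Lemmas~\ref{le:epochs}(c) and~\ref{le:sum} we obtain
\[
\E[C_{Alg}]=\Oh_d\big(\E[C_\K+RW/\delta]+\eps\log(1/\eps)\cdot Q/\delta^2\big).
\]
Finally, $\eps<2\delta^{1/84}$ gives $\eps\log(1/\eps)=\Oh(\delta^{1/100})$. The theorem follows from \eqref{eq:Q} and \eqref{eq:W}.
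\end{proof}

Theorems~\ref{th:lower}, \ref{th:det} and~\ref{th:rand}, with $\K$ from~\cite{BCI}, answer our question.

\begin{corollary}
Fix $k,d,\rho\geq2$ and $D\geq1$. As $\delta\to0$, the optimal deterministic competitive ratio lies between $\Omega(\delta^{-2}/\log^{12k}(1/\delta))$ and $\Oh(\delta^{-2})$, while the optimal randomized ratio against an oblivious adversary is $\Oh(\delta^{-1.99})$. Here the constants depend on $k$, $d$ and $\rho$.
\end{corollary}

\section{Open Problems}

The main open problem is the optimal randomized exponent of $1/\delta$ in the plane. We prove no randomized lower bound which grows with $1/\delta$. The exponent may well depend on $k$, since RP uses only one scout, and several independent scouts are less likely to be far away at the same time.

On the deterministic side, Theorem~\ref{th:lower} shows that for fixed $\rho\geq2$, a ratio of $\delta^{-2+\Omega(1)}$ requires $k=\Omega(\log(1/\delta)/\log\log(1/\delta))$. We do not know whether polylogarithmically many servers can replace the random bits by covering enough different bets. We also do not know whether the logarithmic factors in Theorem~\ref{th:lower} can be removed for fixed $k$.

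\appendix

\section{Details of Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{le:relay}}

For large $\tau$ we have $g\geq\rho$, and so $m\leq3g/\rho\leq\tau/4$. Outside the sprints, one of two offline servers is on the request. They exchange roles at every sprint. The initial $\tau$ steps allow the second server to reach the end of the first sprint in time.

The server which leaves the request at the start of sprint $i$ has $\tau+m$ steps to reach the end of sprint $i+1$. Since $\cos(\alpha/2)\leq1-\alpha^2/9=1-4\delta$, the distance is
\[
\big|(\tfrac\tau2+g)u_i+(\tfrac\tau2+m+g)u_{i+1}\big|\leq\tau\cos(\alpha/2)+m+2g\leq\tau+m .
\]
So the solution is feasible, and its movement costs are $\Oh(JD\tau)$. During a sprint, the server which has just left the request is within $2m+g$ of it. Hence a sprint has serving costs of at most $m(2m+g)=\Oh(\delta^2\tau^2/\rho)$.\qed

\subsection{Proof of Lemma~\ref{le:adversary}}

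At the end of a leg with direction $u$, let $u^\perp$ be $u$ rotated by a right angle in the plane of the requests. For the online server $a_j$, put
\[
x_j=\ip{r-a_j}{u}/\tau,\qquad y_j=\ip{r-a_j}{u^\perp}/\tau .
\]
If the next direction is $u\cos\theta+u^\perp\sin\theta$, then the value of $x_j$ after the next leg is
\begin{equation}\label{eq:turn}
x_j'\geq x_j\cos\theta+y_j\sin\theta+\delta .
\end{equation}
Let $h(x)=\sqrt{x^2+\mu^2}$ and $F(x)=\operatorname{arsinh}(x/\mu)$. The function $h$ is $1$-Lipschitz, $F'=1/h$, and $|F''|\leq1/h^2$. We use the potential
\[
\Phi=\sum_{j=1}^k\Gamma^{-j}F(x_j).
\]
We always have $|x_j|\leq4(J+2)\leq16/\delta$. Since $\mu\geq\delta$, this gives $|F(x_j)|\leq\Gamma/400$. In particular, $\Phi$ stays in an interval of length $1$.

Let $M_j=\Gamma^{2j}$, and call server $j$ \emph{exposed} if $|y_j|\geq M_jh(x_j)$.

\begin{enumerate}
\item \emph{Some server is exposed.} Let $i$ be the smallest index of an exposed server, and choose $\theta=4\operatorname{sign}(y_i)/M_i$. Then $\alpha\leq|\theta|\leq1$. By \eqref{eq:turn}, $x_i'\geq x_i+3h(x_i)$, so $F(x_i)$ grows by at least $3/4$.

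For $j<i$, the value $x_j$ drops by at most
\[
(\theta^2/2+M_j|\theta|)\,h(x_j)\leq5(M_j/M_i)\,h(x_j)\leq h(x_j)/2 .
\]
Hence $F(x_j)$ drops by at most $10M_j/M_i$. For $j>i$ it drops by at most $\Gamma/200$. Summing up,
\[
\Phi'-\Phi\geq\Gamma^{-i}\big(\tfrac34-\tfrac{20}\Gamma-\tfrac1{100}\big)\geq\tfrac12\Gamma^{-k}\geq\tfrac12\Gamma^{5k}\delta .
\]

\item \emph{No server is exposed.} Let $s_j^\pm=x_j(\cos\alpha-1)\pm y_j\sin\alpha+\delta$. From $\delta\leq\Gamma^{-8k}$ we get $\delta\leq M_k\alpha\mu$ and
$|s_j^\pm|\leq3M_k\alpha\,h(x_j)\leq h(x_j)/2$. By Taylor's theorem,
\[
\frac{F(x_j+s_j^+)+F(x_j+s_j^-)}2-F(x_j)\geq\frac\delta{h(x_j)}-\frac{\alpha^2}2-18M_k^2\alpha^2\geq\frac\delta{h(x_j)}-684\,\Gamma^{4k}\delta .
\]
The function $F$ is increasing and $\sum_j\Gamma^{-j}\leq1/700$. So one of the choices $\theta=\pm\alpha$ guarantees
\[
\Phi'-\Phi\geq\sum_j\Gamma^{-j}\frac\delta{h(x_j)}-\Gamma^{4k}\delta .
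\]
If some server is within $\mu\tau$ of the request, then it has $h(x_j)\leq2\mu$, and the sum is at least $\frac12\Gamma^{5k}\delta$.
\end{enumerate}

Let $J'$ of the legs $0,\ldots,J-1$ end with a server within $\mu\tau$ of the request. Summing over the $J$ turns gives
$\frac12J'\Gamma^{5k}\delta\leq1+J\Gamma^{4k}\delta\leq2J\Gamma^{4k}\delta$. Hence $J'\leq4J/\Gamma^k\leq J/2$.\qed

\section{Details of Section~\ref{sec:det}}

\subsection{Proof of Lemma~\ref{le:offline}}

The argument refines the counting of segments in the projection proofs of~\cite{FKMM}. We may assume $r_t\neq r_s$. Let $u$ be the unit vector from $r_s$ to $r_t$, and let $\chi\in\{0,1\}$. The \emph{height} of a point $x$ at time $i$ is $\ip xu-\chi i$. From time $s$ to time $t$, the height of the request rises by $X=|r_t-r_s|-\chi(t-s)$.

Call a step in $(s,t]$ a \emph{record} if it raises the maximum height of the request since time $s$. The amount of this increase is its \emph{gain}. Each gain is at most $\rho$, and the gains sum to at least $X$. Let $m_j$ be the sum of all height increases of the $j$-th offline server in these steps, and let $m=\sum_jm_j$.

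Fix $h>0$. The records at which server $j$ is within $h$ of the request have their heights in an interval of length $2h+m_j$. So their gains sum to at most $2h+m_j+\rho$. A record at which no server is within $h$ costs at least $h$. The serving costs are therefore at least
\[
\frac h\rho\,(X-2kh-k\rho-m).
\]
For (a), take $\chi=1$. Then $m=0$ by the speed limit. If $X>R\geq k\rho$, the choice $h=(X-k\rho)/(4k)$ gives costs of at least $(X-k\rho)^2/(8k\rho)$.

For (b), take $\chi=0$ and $h=D\rho$. The movement costs are at least $Dm$, so $C(s,t)\geq D(X-3kD\rho)\geq DX/2$.\qed

\subsection{Proof of Lemma~\ref{le:scale}}

For $S\geq0$ we have $2\lambda(S-\lambda)_+\leq S^2-(S-\lambda)_+^2\leq2\lambda S$. Summing the recursion for $S_t^2$ and using these two inequalities gives the first claim and \eqref{eq:S2}, respectively.

For \eqref{eq:S1} we use induction on $t$. Let $a=(S_{t-1}-\lambda)_+\leq S_t$ and $h=\lambda(t-s)$. Then
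\[
(S_t+h)^2\geq(a+h)^2+S_t^2-a^2\geq\big(S_{t-1}+\lambda(t-1-s)\big)^2+(Q_t-Q_{t-1})/\delta,
\]
which completes the induction.\qed

\subsection{Proof of Lemma~\ref{le:lag}}

Let $B=60R/\delta$, and drop the index $i$. We show by induction that a trip which starts in step $s$ has length $\ell\leq B+3S_s$. The first trip has length at most $2R+\rho\leq B$.

Let $t$ be a step of the trip, or the first step of the next one. Then $t-s\leq\ell/(1+\delta/4)+1\leq(1-\delta/5)\ell+1$. Since $3\lambda\leq\delta/10$,
\[
(1+3\lambda)(t-s)\leq(1-\tfrac\delta{10})(B+3S_s)+2 .
\]
We have $(1-\delta/10)^2+\delta/9\leq1$. The Cauchy--Schwarz inequality and \eqref{eq:S1} therefore give
\[
3(1-\tfrac\delta{10})S_s+\sqrt{Q_t-Q_s}\leq3\sqrt{S_s^2+(Q_t-Q_s)/\delta}\leq3S_t+3\lambda(t-s).
\]
Targets are within $2R$ of the request. Combining \eqref{eq:Q} with the last two inequalities,
\[
|q^{(t)}-q^{(s)}|\leq(t-s)+5R+\sqrt{Q_t-Q_s}\leq(1-\tfrac\delta{10})B+2+5R+3S_t\leq B+3S_t .
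\]
This bounds the length of the next trip and completes the induction.

Also $\ell\leq B+3S_t+3\lambda(\ell+1)$, so $\ell\leq2(B+3S_t)$. During the trip, the server is thus within $\ell+|q^{(t)}-q^{(s)}|\leq3B+9S_t$ of its target.\qed

\section{Details of Section~\ref{sec:rand}}

\subsection{Proof of Lemma~\ref{le:epochs}}

From the start of an epoch of scale $\sigma$ to the start of the next one, $S$ changes by at least $\sigma/2$. Hence $S^2$ changes by at least $\sigma^2/4$.

(a) The increases of $S^2$ sum to at most $Q/\delta$, so its total variation is at most $2Q/\delta$. This covers every epoch but the last. If the last epoch is not the first, its scale is at most $\max_tS_t\leq\sqrt{Q/\delta}$.

(b) On $[s,t]$, the sequence $S$ is bounded by $S^*=S_t+\lambda(t-s)$ and has total variation at most $2S^*$. This covers all epochs meeting $[s,t]$ except the first and the last. Their scales are at most $\max\{\sigma_0,2S^*\}$. Between two idle epochs, $S$ falls from at least $2\sigma_0$ to below $\sigma_0$, which takes at least $\sigma_0/\lambda$ steps.

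(c) In an active step, $\sigma(t)\leq2S_t\leq4(S_t-\lambda)$. Apply Lemma~\ref{le:scale}.\qed

\subsection{Proof of Lemma~\ref{le:blocks}}

For $s\leq t$ in the epoch, \eqref{eq:S2} gives
\begin{equation}\label{eq:dQ}
Q_t-Q_s\leq\delta\big(16\sigma^2+8\lambda\sigma(t-s)\big).
\end{equation}
(a) If $t-s\leq NL=\sigma/\eps$, this is at most $17\delta\sigma^2$. Since $R\leq\delta\sigma$, we get $R+\sqrt{Q_t-Q_s}\leq5\sqrt\delta\,\sigma\leq5\eps^{35}L\leq\eps^{10}L$. Now use \eqref{eq:Q}.

(b) We have $\eta L=\delta\sigma/(4\eps)$. The first claim follows from \eqref{eq:Q}, because $R\leq\eta L/2$ and $\sqrt{Q_t-Q_s}\leq\eta L/2+(Q_t-Q_s)/(2\eta L)$. The second claim is \eqref{eq:dQ} divided by $2\eta L$.\qed

\subsection{Proof of Lemma~\ref{le:round}}

In Stage 2, let
\[
F_j=\frac1N\sum_{l=1}^{N-1}(w_j+w_{j-1}+\cdots+w_{j-l+1}).
\]
Block $j$ adds exactly $F_j-F_{j-1}$ to $y$, and $F_0=\frac{N-1}2v$. Hence $F_j=\frac{N-1}2v+e$ at the end of the stage.

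All blocks of the completed stage lie in one epoch. By Lemma~\ref{le:blocks}(a) and $|v|=1$, the $l$-th summand has norm at most $l+\eps^{10}$. So $|F_j|\leq\frac{N-1}2+\eps^{10}$. Squaring gives
\[
(N-1)\ip ev+|e|^2\leq(N-1)\eps^{10}+\eps^{20}.
\]
Since $|e|\geq1$, we get $\ip ev\leq2\eps^{10}-1/N$, and so $\gamma\geq1/(2N)-2\eps^{10}\geq2\varphi$. One block changes $e$ by at most $2+2\eps^{10}$. Thus $|e|\leq4$, and $\gamma,|f|\leq5$.

Using $\zeta+e=-\gamma v+(f\wedge v)v$, we find after Stage 3 that
\begin{align*}
\zeta'&=\zeta+\varphi v_1+e+(\gamma-\varphi)v_2-(f\wedge v)v_2\\
&=\varphi(v_1-v)+(\gamma-\varphi)(v_2-v)-(f\wedge v)(v_2-v).
\end{align*}
Hence $|\zeta'|\leq10\Delta\leq30$. The remaining claims hold because $|p|<P$ at the start of a round and $|y-p|=\Oh(1)$ during it.\qed

\subsection{Proof of Lemma~\ref{le:bet}}

The vectors $v_1$ and $v_2$ are fixed by the input and have norm at most $1$. All updates of $z$ in Stages 1 and 3 are linear in $x$. Shrinking during the round therefore only multiplies $z'$ by a factor in $[0,1]$, and we may ignore it. We may also assume $x>0$. Put
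\[
h=v_1-v_2,\qquad m=\frac{2u+v_1+v_2}4,\qquad\kappa=2-\ip u{v_1}-\ip u{v_2}\in[0,4],\qquad\theta=\ip{u'}h .
\]
The update rules give
\[
z'/x=m+\xi\big(\ip uh u'-\theta u\big)=(1-\xi\theta)\,m+\xi\big(\theta(m-u)+\ip uh u'\big).
\]
From $|v_i-u|^2\leq2(1-\ip u{v_i})$ we get $|v_1-u|+|v_2-u|\leq2\sqrt\kappa$. Hence $|\theta|\leq|h|\leq2\sqrt\kappa$ and $|m-u|\leq\sqrt\kappa/2$. Also $|\ip uh|\leq\kappa$ and $|m|^2\leq1-\kappa/4$. Therefore
\begin{equation}\label{eq:X}
X:=|z'|/x\leq(1-\kappa/8)\,|1-\xi\theta|+2\kappa|\xi| .
\end{equation}
Let $h^\perp$ be the part of $h$ orthogonal to $u$. Since $|v_1-v|=1-|v_1|\leq\kappa$, we have $\Delta\leq|h|+2\kappa$. This gives
\begin{equation}\label{eq:Delta}
\Delta\leq6\sqrt\kappa\qquad\text{and}\qquad\Delta\leq|h^\perp|+3\kappa .
\end{equation}
If $x>H$, then $\xi=0$ and $X\leq1-\Delta^2/288$. This proves (a), and also (b) in this case.

From now on let $x\leq H$. Fix $u'$, and take expectations over $\xi$. By \eqref{eq:X}, the concavity of the cube root and $1-\kappa/8\geq1/2$, almost surely
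\begin{equation}\label{eq:root}
X^{1/3}\leq(1-\kappa/24)\,|1-\xi\theta|^{1/3}+2\kappa\,|\xi|\,|1-\xi\theta|^{-2/3}.
\end{equation}

\emph{The second term.} We claim that $\E[|\xi||1-\xi\theta|^{-2/3}]=\Oh(\beta)$. The values with $|1-\xi\theta|\geq1/2$ contribute at most $2\E|\xi|\leq8\beta$. All other values satisfy $|\xi|\geq1/(2|\theta|)$. Since $|\theta|\leq2$, they contribute at most
\[
\beta\,(2|\theta|)^{3/2}\cdot\frac1{|\theta|}\int_{-1/2}^{1/2}|s|^{-2/3}\,ds=\Oh(\beta).
\]

\emph{The first term.} Let $\psi(s)=(1+s)^{1/3}+|1-s|^{1/3}-2$ and $I(a)=\int_0^a\psi(s)s^{-5/2}\,ds$. A substitution gives
\[
\E|1-\xi\theta|^{1/3}=1+\beta|\theta|^{3/2}\big(I(M|\theta|)-I(|\theta|)\big).
\]
On $[0,1]$, the binomial series shows $\psi(s)\leq-\frac29s^2$. For $s\geq1$, concavity shows $\psi(s)\leq2(s^{1/3}-1)$. Hence $I(a)\leq0$ for $a\leq1$, and for $a\geq1$,
\[
I(a)\leq-\frac29\int_0^1s^{-1/2}\,ds+2\int_1^\infty(s^{1/3}-1)s^{-5/2}\,ds=-\frac49+\frac8{21}=-\frac4{63}.
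\]
On $[0,2]$ we have $|\psi(s)|=\Oh(s^2)$, so $|\theta|^{3/2}|I(|\theta|)|=\Oh(\theta^2)=\Oh(\kappa)$. Thus
\[
\E|1-\xi\theta|^{1/3}\leq1+\Oh(\beta\kappa)-\tfrac4{63}\beta\,|\theta|^{3/2}\,\mathbf 1[M|\theta|\geq1].
\]

We insert both estimates into \eqref{eq:root}. For a sufficiently small absolute constant $\beta$,
\begin{equation}\label{eq:drift}
\E X^{1/3}\leq1-\frac\kappa{48}-\frac\beta{20}\,|\theta|^{3/2}\,\mathbf 1[M|\theta|\geq1].
\end{equation}
Together with \eqref{eq:Delta} this proves (b). It also proves (c) if $\kappa\geq\Delta/6$, because $\Delta\leq3$.

If $\kappa<\Delta/6$, then $|h^\perp|\geq\Delta/2$ by \eqref{eq:Delta}. With probability at least $1/d$, the basis vector $u'$ then satisfies
\[
|\theta|\geq\frac\Delta{2\sqrt d}\geq\frac1{40N\sqrt d}\geq\frac1M .
\]
Averaging \eqref{eq:drift} over $u'$ proves (c).\qed

\subsection{Proof of Proposition~\ref{prop:account}}

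The transfers divide the rounds of the account into \emph{periods}, numbered from $1$. During a complete period, $|p|$ grows from $0$ to at least $P$. By Lemma~\ref{le:round}, $p$ changes only in rounds with $\Delta\geq1/(20N)$, and then by at most $10\Delta$. The turns of these rounds sum to at least $P/10$. Summing over these rounds only, we get
\begin{equation}\label{eq:period}
\sum\Delta^2\geq\frac P{200N}=\frac{\eps^4}{200}\qquad\text{and}\qquad\sum\Delta^{3/2}\geq\frac P{10\sqrt{20N}}\geq\frac1{45}.
\end{equation}
Let $c'=c/200$, with $c$ from Lemma~\ref{le:bet}.

\paragraph{The Worst Case}
Suppose that a period starts with $x\leq4MH$. A round with $x\leq H$ has $|z'|\leq2H(1+M)\leq3MH$. Every other round contracts $|z|$ by Lemma~\ref{le:bet}(a). So $x\leq4MH$ throughout the period, and the next period starts with
\[
x\leq\max\{3MH,\ 4MH\exp(-c'\eps^4)\}+2P\leq4MH .
\]
Here we used $MH\eps^4=\eps^{-24}$ and $P=\eps^{-4}$. Since $\xi\neq0$ implies $x\leq H$, it follows that $\omega_\sigma\leq8MHL=8\eps^{-21}\sigma$.

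\paragraph{A Weak Moment Bound}
Let $X_j$ be the value of $x$ at the start of period $j$, so $X_1=0$. The cube root is subadditive. By Lemma~\ref{le:bet}(b) and \eqref{eq:period},
\[
\E X_{j+1}^{1/3}\leq\exp(-c'\eps^4)\,\E X_j^{1/3}+(2P)^{1/3}.
\]
Hence $\E X_j^{1/3}=\Oh_d(\eps^{-4}P^{1/3})$ for all $j$.

\paragraph{The Improved Bound}
Fix a time. The round in progress and its period $j$ do not depend on the random choices. Let $x^*$ be the value of $x$ at the start of this round, and let $j_0=\max\{1,j-\eps^{-4}\}$. Consider the starts of all rounds from the beginning of period $j_0$ up to the current round. Let $\mathcal E$ be the event that $x\leq H$ at all of them.

At each of these starts, take $x^{1/3}$ and add $(2P)^{1/3}$ for every transfer which is still to come before period $j$. By Lemma~\ref{le:bet}(b), this sequence is a nonnegative supermartingale. Its initial expectation is $\Oh_d(\eps^{-4}P^{1/3})$. The maximal inequality gives
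\[
\Pr[\text{not }\mathcal E]=\Oh_d\big(\eps^{-4}(P/H)^{1/3}\big)=\Oh_d(\eps).
\]
Next consider $x^{1/3}$ at the same starts, but replace it by $0$ from the first start with $x>H$ on. By Lemma~\ref{le:bet}(b), (c) and \eqref{eq:period}, a complete period multiplies its expectation by at most $\exp(-c')$ and then adds at most $(2P)^{1/3}$. The rounds of period $j$ do not increase the expectation. Therefore
\[
\E\big[(x^*)^{1/3}\,\mathbf 1_{\mathcal E}\big]\leq\exp(-c'(j-j_0))\,\E X_{j_0}^{1/3}+\Oh_d(P^{1/3})=\Oh_d(P^{1/3}),
\]
because $X_{j_0}=0$ or $j-j_0=\eps^{-4}$.

Finally, $\omega_\sigma/\sigma\leq2\eps^7x^*(1+|\xi|)$, and $\E|\xi|\leq1$ conditioned on the history up to the start of the round. Using $\min\{1,a\}\leq a^{1/3}$,
\[
\E\min\{1,\omega_\sigma/\sigma\}\leq\Pr[\text{not }\mathcal E]+\Oh_d\big((\eps^7P)^{1/3}\big)=\Oh_d(\eps),
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{le:guide}}

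Shrinking moves the guide by at most $\delta/4$ per step. We now bound its other movements. At the end of a block it moves by $L(w-b)$, where $b$ is the vector which the block adds to $y+z$. A transfer does not change $y+z$.

\paragraph{Stages 1 and 3}
Here $Tb=A'\bar w+\frac x4(\bar w-u)+\varphi'\bar w$. By Lemma~\ref{le:round}, $\varphi\leq\varphi'\leq5$, and $A'$ is skew-symmetric with $\|A'\|\leq MH+5\leq2\eps^{-28}$. Let $q=1+\eta-(x/4+\varphi')/T$. Then $q\geq1/2$, because $x\leq4MH$. We have
\[
w-b=\big(w-(1+\eta)\bar w\big)+\Big(q\bar w-\frac{A'\bar w}T\Big)+\frac x{4T}\,u .
\]
The first term has norm $(|w|-1-\eta)_+\leq\nu$ by Lemma~\ref{le:blocks}(b). Since $A'\bar w\perp\bar w$, the second has norm at most $\sqrt{q^2+\|A'\|^2/T^2}\leq q+\|A'\|^2/T^2$. Hence
\[
|w-b|\leq1+\nu+\frac{\eta T+\|A'\|^2/T-\varphi'}T\leq1+\nu,
\]
where we used $\eta T\leq\eps^{10}$, $\|A'\|^2/T\leq4\eps^{10}$ and $\varphi'\geq\eps^9$.

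\paragraph{Stage 2}
Here $w-b$ is the average of $w_{j-N+1},\ldots,w_j$. By Lemma~\ref{le:blocks}(b), its norm is at most $1+\delta/4+\frac1N\sum\nu$. The sum runs over the at most $N$ latest blocks of the stage.

\paragraph{The Length of the Path}
Fix $s<t$. Suppose that an active epoch of scale $\sigma$ has $l$ steps in $(s,t]$. At most $l/L+1$ of its blocks end there. The bounds above involve the values $\nu$ of these blocks and of at most $N$ earlier blocks of the epoch, each with a total coefficient of at most $1$. By Lemma~\ref{le:blocks}(b), these blocks move the guide by at most
\[
(1+\delta/4+16\eps\lambda)\,l+\Oh(\eps\sigma).
\]
Within an idle epoch, $a_1$ moves by at most $1+\delta/4$ per step.

It remains to consider the first step of an epoch. By \eqref{eq:safe} and Lemmas~\ref{le:blocks}(a) and~\ref{le:round},
\begin{equation}\label{eq:near}
|G_i+Z_i-r_i|=\begin{cases}\Oh(\sigma_0)&\text{if $i$ is idle,}\\ \Oh(PL_{\sigma(i)})=\Oh(\eps\sigma(i))&\text{if $i$ is active.}\end{cases}
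\end{equation}
The request moves by at most $\rho\leq\delta\sigma_0$ per step. So the changes of epoch contribute $\Oh(\eps\sigma)$ for each active epoch and $\Oh(\sigma_0)$ for each idle epoch meeting $[s,t]$. With Lemma~\ref{le:epochs}(b),
\[
\sum_{i=s+1}^t|G_i-G_{i-1}|\leq(1+\delta/2)(t-s)+\Oh\big(\lambda(t-s)+\eps S_t+\sigma_0\big).
\]
The hidden constant does not depend on $C_0$. We fix $C_0$ so large that the right side is at most $(1+\delta)(t-s)+\Oh(\eps S_t+\sigma_0)$.

Now let $s\leq t$ be the last time at which the scout was on the guide. Such a time exists, since $G_0=r_0$. In each later step, the scout moved a full $1+\delta$ towards the guide. Its distance from $G_t$ is therefore $\Oh(\eps S_t+\sigma_0)$. The second claim follows from \eqref{eq:near} and $S_t<4\sigma(t)$.\qed

\subsection{Proof of Lemma~\ref{le:sum}}

If an active step $t$ is not blocked, then $|Z_t|\leq\sum_{\sigma\leq\sigma(t)}\omega_\sigma$. By Proposition~\ref{prop:account}, the scales $\sigma\leq\eps^{22}\sigma(t)$ contribute $\Oh(\eps\sigma(t))$ together. Each of the other $\Oh(\log(1/\eps))$ scales satisfies
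\[
\E\min\{\sigma(t),\omega_\sigma\}\leq\frac{\sigma(t)}\sigma\,\E\min\{\sigma,\omega_\sigma\}=\Oh_d(\eps\sigma(t)).
\]
By Lemma~\ref{le:epochs}(c), the steps which are not blocked obey the claimed bound.

For a blocked active step $t$ we pay $\sigma(t)$. Let $\sigma>\sigma(t)$ be the scale of the account which is shrunk, and let $\omega$ be its weight before the step. Assign the step to the latest active epoch of scale $\sigma$. Since the end of that epoch, the weight of the account has not increased. At least one of the following cases applies.
\begin{enumerate}
\item $\sigma\geq\eps^{-22}\sigma(t)$. Only $\Oh(\eps^{-21}\sigma/\delta)$ steps are assigned to an epoch of scale $\sigma$. Those in this case cost at most $\eps^{22}\sigma$ each, which is $\Oh(\eps\sigma^2/\delta)$ per epoch.
\item $\omega<\sigma$. Let $\omega^*$ be the weight at the end of the epoch. At most $4\min\{\sigma,\omega^*\}/\delta+1$ steps of this kind are assigned to the epoch, and each costs at most $\sigma$. The end of the epoch is a fixed time. By Proposition~\ref{prop:account}, the expected total is $\Oh_d(\eps\sigma^2/\delta)$ per epoch.
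\item $\sigma<\eps^{-22}\sigma(t)$ and $\omega\geq\sigma$. For a given $t$, there are $\Oh(\log(1/\eps))$ candidates for $\sigma$. By Proposition~\ref{prop:account}, each has weight at least $\sigma$ with probability $\Oh_d(\eps)$. The expected contribution of step $t$ is $\Oh_d(\eps\log(1/\eps)\,\sigma(t))$.
\end{enumerate}
Summing the first two cases with Lemma~\ref{le:epochs}(a) and the third with Lemma~\ref{le:epochs}(c) completes the proof.\qed

\end{document}
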